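\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{theory}{Theory}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Var}{Var}

\title{Perception Tunnels are Invertible:\\ Recovering LLM Tail Quantiles at the Optimal Rate $1/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large language models (LLMs) often report confidence intervals that are too narrow. In the perception-tunnel model of Epstein et al., this happens because each query sees only a random slice of the model's belief distribution. Their main theorem recovers two tail quantiles from $n$ queries, with error of order $n^{-1/2}$, if the slices are independent and uniformly located and the answers are exact. We show that randomizing the requested confidence level, over any fixed range however short, reduces the error to order $1/n$. The guarantee is finite-sample and needs no smoothness of the belief. The slice locations may be dependent and have unknown laws, provided their conditional densities are bounded above and below, and the answers may carry bounded errors. We prove matching lower bounds for all adaptive querying schemes. We also settle the original fixed-level protocol: we find its efficiency bound and attain it, and we show that the original estimator is inefficient exactly when the slice mass is below $1/(2-\alpha)$, where $1-\alpha$ is the confidence level.
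\end{abstract}

\section{Introduction}

LLMs can attach a confidence interval to a numerical answer, but these intervals often miss the truth more frequently than their nominal level allows. \citet{epstein} documented this on Fermi problems and proposed the \emph{perception tunnel} as an explanation. The LLM holds a belief $F$, but in each query it reasons from the part of $F$ between the quantile levels $I$ and $I+\beta$. The mass $\beta$ is fixed and unknown, and $I\sim\Unif([0,1-\beta])$.

Their Theorem~1 shows that repetition undoes the tunnel. Request $n$ central $(1-\alpha)$ intervals $[L_i,U_i]$. Let $\hat L_n$ be the empirical $\frac\alpha2$ quantile of the $L_i$, and $\hat U_n$ the empirical $1-\frac\alpha2$ quantile of the $U_i$. Then $(\hat L_n,\hat U_n)$ is consistent for the corresponding quantiles of $F$, and their Proposition~1 gives the rate $n^{-1/2}$. The proof rests on a cancellation specific to the uniform law of $I$.

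This estimator ignores which lower endpoint was paired with which upper endpoint. The pairing is informative: an interval of nominal coverage $c$ has $F$-mass exactly $\beta c$, wherever the tunnel lies. Intervals of slightly different nominal coverages therefore act as rulers of known relative lengths, and they can be used to measure $F$ directly.

\paragraph{Contributions.}
(1) A non-adaptive querying scheme and a polynomial-time estimator with error $O(1/n)$ at each level, and $O(\log n/n)$ over a range of levels, without uniformity or independence of the tunnel locations; answer errors of size $\varepsilon$ add only $O(\varepsilon)$ (Theorem~\ref{thm:upper}).
(2) Lower bounds showing that each of these orders is optimal (Theorem~\ref{thm:lower}).
(3) For exactly the data and assumptions of \citet{epstein}, an efficient estimator together with the efficiency bound (Theorem~\ref{thm:fixed}). This bound also shows that (1) cannot be obtained from their fixed-level queries.

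\section{Method}

We describe two estimators. The first varies the requested level, and the second keeps it fixed. Both use only the requested levels and the order of the reported endpoints. Neither needs $\beta$ or any other model parameter.

\subsection{Randomized-Level Elicitation}
\label{sec:method}

\paragraph{Queries.}
Fix $0<\alpha_-<\alpha_+<1$, and put $\alpha_0=(\alpha_-+\alpha_+)/2$ and $m=\lfloor n/3\rfloor$. Query $i$ requests one central interval $[L_i,U_i]$ of nominal coverage $1-A_i$. We use three consecutive batches of $m$ queries. In the first two, $A_i$ is drawn from $\Unif([\alpha_-,\alpha_+])$, independently of the past. In the third, $A_i=\alpha_0$.

\paragraph{Step 1: Fitting the nominal coverages.}
Consider the first-batch endpoints that lie in $\bigcup_{i\le m}(L_i,U_i]$. Among nonnegative measures $\nu$ on these points, of any total mass, minimize
\[
\max_{i\le m}\bigl|\nu((L_i,U_i])-(1-A_i)\bigr|.
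\]
This is a linear program, and ties may be broken by any fixed measurable rule. Set $\psi(x)=\nu((-\infty,x])$.

\paragraph{Step 2: Removing local errors.}
For $i$ in the second batch, let $Z_i=\psi(U_i)-(1-A_i)$. Let $\cL$ be the set of lower endpoints in this batch. Compute the isotonic median fit
\[
\chi(x)=\max_{u\in\cL,\;u\le x}\ \min_{v\in\cL,\;v\ge x}\ \med\{Z_i: u\le L_i\le v\}
\]
for $\min\cL\le x\le\max\cL$, and extend it by its end values outside this range. The function $\chi$ is nondecreasing.

\paragraph{Step 3: Fixing the origin and scale.}
Let $\chi_0$ and $\chi_1$ be the values of $\chi$ at the smallest and largest lower endpoints of the third batch. Define
\[
\tilde\beta_n=\frac1{1+\chi_1-\chi_0},\qquad
\tilde L_n(\alpha)=\min\Bigl\{x\in\cL:\ \tilde\beta_n\bigl(\chi(x)-\chi_0+\tfrac{\alpha_0}2\bigr)\ge\tfrac\alpha2\Bigr\},
\]
with $\tilde L_n(\alpha)=\max\cL$ if the set is empty. To obtain $\tilde U_n(\alpha)$, apply the same three steps to the reflected intervals $[-U_i,-L_i]$ and negate the result.

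\subsection{Chain Reweighting at a Fixed Level}
\label{sec:chain}

Suppose that all $n$ queries request coverage $1-\alpha$. The \emph{chain} of query $i$ starts from $[L_i,U_i]$. Repeatedly append the leftmost reported interval lying strictly to the right of the current chain, until none is left. Extend the chain to the left in the symmetric way. Each query spreads a weight of $1/n$ evenly over the members of its chain. Using the total weights, let $\check L_n$ be the weighted $\frac\alpha2$ quantile of the lower endpoints, and $\check U_n$ the weighted $1-\frac\alpha2$ quantile of the upper endpoints. If no two intervals are disjoint, this is the estimator $(\hat L_n,\hat U_n)$.

\section{Literature Review}

The closest work is \citet{epstein}, and we know of no later strengthening of their theorem. Subsequent empirical studies examine LLM prediction intervals \citep{qin} and the limits of aggregating Fermi estimates \citep{fortuna}. Heuristics for pooling overconfident intervals, including quantiles of endpoints, are older \citep{park,gaba}. \citet{song} find minimax rules that turn the intervals of Bayesian experts into a point forecast, and they optimize the common reporting level. Their model and target differ from ours.

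Our tools have several sources. Fitting a distribution to the masses of given ranges is studied in selectivity estimation \citep{agarwal}. Rates faster than $n^{-1/2}$, with a logarithmic loss in the supremum norm, are known when a smooth function is observed without noise at random points \citep{kohler,bauer}. Here only increments of $F$ are observed, and only up to an unknown factor. Step~1 is a nearly noiseless form of additive isotonic regression \citep{mammen}, and we analyze it with the counting argument of \citet{blumer}. The fit in Step~2 is due to \citet{robertson}. Our condition on the locations is a two-sided version of the smoothed adversary of \citet{haghtalab}. Chain reweighting is an empirical form of Rao--Blackwellization.

\section{Theory of Tunnel Inversion}

As in \citet{epstein}, the belief $F$ is a continuous distribution whose support is a closed interval, possibly unbounded. The $p$ quantile of the slice between levels $I$ and $I+\beta$ is $F^{-1}(I+\beta p)$. We work under the following relaxation of their model.

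\begin{theory}
\label{theory}
(Adaptive Perception Tunnel)
There are constants $\beta\in(0,1)$, $\kappa\in(0,1]$ and $\varepsilon\ge0$ with two properties.
\begin{enumerate}
\item Given the requested level $A_i$ and all earlier levels, locations and answers, the normalized location $V_i=I_i/(1-\beta)$ has a density on $[0,1]$ with values in $[\kappa,1/\kappa]$.
\item The answers satisfy
\[
\Bigl|F(L_i)-I_i-\beta\tfrac{A_i}2\Bigr|\le\varepsilon,\qquad
\Bigl|F(U_i)-I_i-\beta\bigl(1-\tfrac{A_i}2\bigr)\Bigr|\le\varepsilon .
\]
\end{enumerate}
\end{theory}

The tunnel may thus favor some regions, drift over time, and react to the prompt. The original model is the case $\kappa=1$, $\varepsilon=0$. It also allows $\beta=1$, where nothing needs estimating: one answer at the target level is exact, and the case is recognized almost surely by two such answers coinciding.

We measure error on the probability scale, which controls coverage directly:
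\[
\Err_n(\alpha)=\max\Bigl\{\bigl|F(\tilde L_n(\alpha))-\tfrac\alpha2\bigr|,\ \bigl|F(\tilde U_n(\alpha))-(1-\tfrac\alpha2)\bigr|\Bigr\}.
\]

\begin{theorem}
\label{thm:upper}
(Tail Recovery at Rate $1/n$)
Assume Theory~\ref{theory}, and use the method of Section~\ref{sec:method}. There is a constant $C$, depending only on $(\beta,\kappa,\alpha_-,\alpha_+)$, such that for all $n\ge3$, $t\ge1$ and $\alpha\in[\alpha_-,\alpha_+]$,
\begin{equation}
\label{eq:point}
\Pr\Bigl\{\Err_n(\alpha)+|\tilde\beta_n-\beta|>C\Bigl(\varepsilon+\frac tn\Bigr)\Bigr\}\le e^{-t}.
\end{equation}
Moreover,
\begin{equation}
\label{eq:sup}
\Pr\Bigl\{\sup_{\alpha\in[\alpha_-,\alpha_+]}\Err_n(\alpha)>C\Bigl(\varepsilon+\frac{t+\log n}n\Bigr)\Bigr\}\le e^{-t}.
\end{equation}
\end{theorem}

For $\varepsilon=0$, continuity of $F^{-1}$ on $(0,1)$ turns \eqref{eq:point} into consistency for both tail quantiles, now for every $\kappa$. If $F$ has a positive derivative at these quantiles, then
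\[
\tilde L_n(\alpha)-F^{-1}\bigl(\tfrac\alpha2\bigr)=O_p(1/n),\qquad
\tilde U_n(\alpha)-F^{-1}\bigl(1-\tfrac\alpha2\bigr)=O_p(1/n).
\]
A coverage error of $\delta$ under $F$ therefore takes order $1/\delta$ queries, where the original estimator takes order $1/\delta^2$. The next theorem shows that each of the terms $\varepsilon$, $t/n$ and $\log n/n$ is needed.

\begin{theorem}
\label{thm:lower}
(Optimality among All Querying Schemes)
Fix $\beta\in(0,1)$ and $\kappa=1$. Consider any procedure that knows $\beta$, makes $n$ queries at adaptively and possibly randomly chosen levels, and returns estimates $\bar L(\alpha)$.
\begin{enumerate}
\item[(a)] If $t>0$ and $\varepsilon+t/n\le\alpha/2$, then in some instance of Theory~\ref{theory},
\[
\Pr\Bigl\{\bigl|F(\bar L(\alpha))-\tfrac\alpha2\bigr|\ge\frac\varepsilon2+\frac{(1-\beta)t}{2n}\Bigr\}\ge\frac{e^{-2t}}2 .
\]
This holds even if each query reports every quantile of its slice.
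\item[(b)] If $\varepsilon=0$ and $n$ is large enough in terms of $\alpha_+-\alpha_-$, then in some instance,
\[
\Pr\Bigl\{\sup_{\alpha\in[\alpha_-,\alpha_+]}\bigl|F(\bar L(\alpha))-\tfrac\alpha2\bigr|\ge\frac{(1-\beta)\log n}{64\,n}\Bigr\}\ge\frac14 .
\]
\end{enumerate}
\end{theorem}

We now return to the original protocol, in which every query uses the target level $\alpha\in(0,1)$. For $v\in[0,1]$, define
\[
d=\frac{(1-\alpha)\beta}{1-\beta},\qquad
\mathcal O(v)=(v+d\mathbb Z)\cap[0,1],\qquad
\pi_u(v)=\frac{\#(\mathcal O(v)\cap[0,u])}{\#\mathcal O(v)} .
\]
For $V\sim\Unif([0,1])$, let $\Sigma$ be the covariance matrix of $(\pi_{\alpha/2}(V),\pi_{1-\alpha/2}(V))$. Its diagonal entries agree, by the symmetry $v\mapsto1-v$. Call their common value $\sigma^2$.

\begin{theorem}
\label{thm:fixed}
(Efficient Estimator at a Fixed Level)
Let $\kappa=1$, $\varepsilon=0$, and $A_i=\alpha$ for all $i$.
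\begin{enumerate}
\item[(a)] The estimator of Section~\ref{sec:chain} satisfies
\[
\sqrt n\begin{bmatrix}F(\check L_n)-\frac\alpha2\\[2pt] F(\check U_n)-(1-\frac\alpha2)\end{bmatrix}\overset d\to N\bigl(0,(1-\beta)^2\Sigma\bigr).
\]
We have $\sigma^2\le\frac\alpha2(1-\frac\alpha2)$, with strict inequality exactly when $\beta<1/(2-\alpha)$. Also, $\sigma^2>0$ whenever $1/d$ is not an integer.
\item[(b)] Through every $(F,\beta)$ there is a family $(F_s,\beta_s)$, with $(F_0,\beta_0)=(F,\beta)$, such that every sequence of estimators $\bar L_n$ satisfies
\[
\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{|s|\le K/\sqrt n}n\,\E_s\bigl[(F_s(\bar L_n)-\tfrac\alpha2)^2\bigr]\ge(1-\beta)^2\sigma^2 .
\]
\item[(c)] Suppose that $\sigma^2>0$, and relax $\kappa=1$ to any $\kappa<1$. Then two instances of Theory~\ref{theory}, one with the given $(F,\beta)$, produce identically distributed answers but have different $\frac\alpha2$ quantiles.
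\end{enumerate}
\end{theorem}

For comparison, $F(\hat L_n)$ equals $\frac{\alpha\beta}2$ plus $1-\beta$ times a uniform sample quantile. Its asymptotic variance is therefore $(1-\beta)^2\frac\alpha2(1-\frac\alpha2)$.\footnote{Proposition~1 of \citet{epstein} prints the factor $1-\beta$ in place of $(1-\beta)^2$. We compare with the corrected, smaller value.} So the original estimator is efficient precisely when $\beta\ge1/(2-\alpha)$. Below this threshold the gain can be large. If $1/d$ is an integer and $\frac\alpha2\le d$, then $\pi_{\alpha/2}(V)\in\{0,d\}$ almost surely, and $\sigma^2=\frac\alpha2(d-\frac\alpha2)$. At $\alpha=\beta=0.1$, chain reweighting divides the variance by $19$ using the same answers.

Parts (b) and (c) explain why Theorem~\ref{thm:upper} varies the level. For all but countably many $\beta$, queries at the target level cannot beat $n^{-1/2}$ in the local minimax sense, and without uniform locations they do not identify the target.

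\section{Conclusion}

Under the perception tunnel, the optimal rate for recovering tail quantiles from exact answers is $1/n$. A small randomization of the requested level attains it, even when the tunnel locations are nonuniform and dependent. At a fixed level, chain reweighting attains the efficiency bound.

These results concern the LLM's belief $F$, and they do not assert that $F$ is calibrated to the truth. We have not optimized the constant in Theorem~\ref{thm:upper} or run experiments. Coarse rounding of the answers can make $\varepsilon$ the dominant term.

\begin{thebibliography}{99}
\bibitem[Agarwal et al.(2024)]{agarwal} Agarwal, P. K.; Raychaudhury, R.; Sintos, S.; and Yang, J. 2024. Computing data distribution from query selectivities. arXiv:2401.06047.
\bibitem[Bauer et al.(2017)]{bauer} Bauer, B.; Devroye, L.; Kohler, M.; Krzy\.zak, A.; and Walk, H. 2017. Nonparametric estimation of a function from noiseless observations at random points. \emph{Journal of Multivariate Analysis}, 160.
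\bibitem[Blumer et al.(1987)]{blumer} Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. K. 1987. Occam's razor. \emph{Information Processing Letters}, 24.
\bibitem[Epstein et al.(2025)]{epstein} Epstein, E. L.; Winnicki, J.; Sornwanee, T.; and Dwaraknath, R. 2025. LLMs are overconfident: Evaluating confidence interval calibration with FermiEval. arXiv:2510.26995.
\bibitem[Fortuna and Bertalani\v c(2026)]{fortuna} Fortuna, C.; and Bertalani\v c, B. 2026. Shared item-level error limits the aggregation of small language models in Fermi estimation. arXiv:2611.16315.
\bibitem[Gaba et al.(2017)]{gaba} Gaba, A.; Tsetlin, I.; and Winkler, R. L. 2017. Combining interval forecasts. \emph{Decision Analysis}, 14.
\bibitem[Haghtalab et al.(2021)]{haghtalab} Haghtalab, N.; Roughgarden, T.; and Shetty, A. 2021. Smoothed analysis with adaptive adversaries. In \emph{FOCS}.
\bibitem[Kohler and Krzy\.zak(2013)]{kohler} Kohler, M.; and Krzy\.zak, A. 2013. Optimal global rates of convergence for interpolation problems with random design. \emph{Statistics \& Probability Letters}, 83.
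\bibitem[Mammen and Yu(2007)]{mammen} Mammen, E.; and Yu, K. 2007. Additive isotone regression. arXiv:0709.0888.
\bibitem[Park and Budescu(2015)]{park} Park, S.; and Budescu, D. V. 2015. Aggregating multiple probability intervals to improve calibration. \emph{Judgment and Decision Making}, 10.
\bibitem[Qin and Andriushchenko(2026)]{qin} Qin, J.; and Andriushchenko, M. 2026. QuantSightBench: Evaluating LLM quantitative forecasting with prediction intervals. arXiv:2604.15859.
\bibitem[Robertson and Waltman(1968)]{robertson} Robertson, T.; and Waltman, P. 1968. On estimating monotone parameters. \emph{Annals of Mathematical Statistics}, 39.
\bibitem[Song et al.(2026)]{song} Song, M.; Wang, Y.; and Kong, Y. 2026. Robust aggregation of quantile statistics: from median to interval. arXiv:2611.04860.
\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A. W. 1998. \emph{Asymptotic Statistics}. Cambridge University Press.
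\end{thebibliography}

\appendix
\section{Proofs}

Throughout, $a=\alpha/2$ and $w=1-\beta$.

\subsection{Proof of Theorem~\ref{thm:upper}}

We show that $\psi$ approximates $F/\beta$, up to an additive constant, outside a small set (Lemma~\ref{lem:bulk}). We then show that $\chi$ does so at any given point, with exponential tails (Lemma~\ref{lem:point}). Finally, Step~3 determines the additive constant and $\beta$. Unless stated otherwise, constants depend only on $(\beta,\kappa,\alpha_-,\alpha_+)$, and $c,C>0$ may change from line to line.

\paragraph{Normalization.}
Put $D=1/\beta$, $\tau=D-1$, $\xi=\varepsilon/\beta$, $p_\pm=\alpha_\pm/2$ and $p_0=\alpha_0/2$. Define
\[
T_i=I_i/\beta\in[0,\tau],\qquad X_i=T_i+\tfrac{A_i}2,\qquad Y_i=T_i+1-\tfrac{A_i}2 .
\]
The errors in the theorem are at most $2$. By enlarging $C$, we may therefore assume that $\xi<p_-$ and $6\xi\le1-\alpha_+$. All answers then lie in the interior of the support of $F$, which $F/\beta$ maps increasingly and bijectively onto $(0,D)$. The method uses the answers only through their order, so we may apply this map to them. From now on,
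\[
L_i,U_i\in(0,D),\qquad |L_i-X_i|\le\xi,\qquad|U_i-Y_i|\le\xi,\qquad Y_i-X_i=1-A_i,
\]
and the target lower quantile is $aD$.

Let $\Pi=\{(z+p,\,z+1-p):0\le z\le\tau,\ p_-\le p\le p_+\}$. This is a tilted rectangle in $(0,D)^2$ with coordinate projections
\[
S_X=[p_-,\tau+p_+],\qquad S_Y=[1-p_+,\tau+1-p_-].
\]
By Theory~\ref{theory}, there is a constant $\mu\in(0,1]$ such that for $i\le2m$,
\begin{equation}
\label{eq:density}
\text{given the past, $(X_i,Y_i)$ has a density on $\Pi$ with values in $[\mu,1/\mu]$.}
\end{equation}

\begin{lemma}
\label{lem:bulk}
(Accuracy outside a Small Set)
For each $\gamma>0$ there are constants $K\ge4$ and $c>0$, depending also on $\gamma$, with the following property. Suppose that $r_0:=K(\xi+1/m)\le1$. With probability at least $1-e^{-cm}$, there are a number $b$ and a set $E\subset S_Y$ of Lebesgue measure at most $\gamma$, both determined by the first batch, such that
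\[
|\psi(y')-y-b|\le r_0\qquad\text{whenever }y\in S_Y\setminus E\text{ and }|y'-y|\le\xi .
\]
\end{lemma}

\begin{proof}
\emph{Residuals and total mass.}
Give each admissible point in Step~1 a mass equal to its distance from the preceding distinct endpoint. This measure assigns mass $U_i-L_i$ to $(L_i,U_i]$, so its objective value is at most $2\xi$. The minimizer therefore satisfies
\begin{equation}
\label{eq:resid}
|\psi(U_i)-\psi(L_i)-(Y_i-X_i)|\le2\xi\qquad(i\le m).
\end{equation}
Since $6\xi\le1-A_i$, we get $\nu((L_i,U_i])\le1-A_i+2\xi\le2(U_i-L_i)$. A minimal subfamily of the intervals with the same union covers each point at most twice, so its total length is at most $2D$. Hence $0\le\psi\le4D$.

\emph{Discretization.}
Let $\lambda\in(0,1)$ be a constant to be chosen at the end. Set
\[
K_1=\frac{18D}{\mu\lambda},\qquad K=\frac{2K_1}\lambda,\qquad \delta=\xi+\frac{K_1}m\le1,\qquad M=\lfloor D/\delta\rfloor .
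\]
Let $k_j=\lfloor\psi(j\delta)/\delta\rfloor$ for $-1\le j\le M+2$. This is a nondecreasing integer sequence with values in $[0,4D/\delta]$. The number of such sequences is at most
\[
2^{M+4+4D/\delta}\le2^{9D/\delta}\le e^{\mu\lambda m/2}.
\]
Any such sequence defines two functions on $[0,D]$. With $j=\lfloor x/\delta\rfloor$, they are
\[
h(x)=\delta k_{j-1}-x,\qquad\omega(x)=\delta(k_{j+2}-k_{j-1}+1).
\]
Telescoping gives
\begin{equation}
\label{eq:omega}
\int_0^D\omega\le\delta^2\bigl(12D/\delta+M+1\bigr)\le14D\delta .
\end{equation}
For the sequence obtained from $\psi$, monotonicity and $\xi\le\delta$ give
\begin{equation}
\label{eq:bracket}
h(x)\le\psi(x')-x\le h(x)+\omega(x)\qquad\text{whenever }|x'-x|\le\xi .
\end{equation}
By \eqref{eq:resid} and \eqref{eq:bracket}, the inequality
\begin{equation}
\label{eq:compat}
|h(x)-h(y)|\le\omega(x)+\omega(y)+2\delta
\end{equation}
holds at $(X_i,Y_i)$ for every $i\le m$.

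Now fix a sequence for which \eqref{eq:compat} fails on a subset of $\Pi$ of area greater than $\lambda$. By \eqref{eq:density}, all $m$ points avoid this subset with probability at most $e^{-\mu\lambda m}$. Take a union bound over sequences. With probability at least $1-e^{-\mu\lambda m/2}$, the sequence obtained from $\psi$ satisfies \eqref{eq:compat} on all of $\Pi$ except a set of area at most $\lambda$. We work on this event.

The function $\rho(z)=\min\{1,\lambda|z|/\delta\}$ is even and subadditive. By \eqref{eq:omega} and \eqref{eq:compat},
\begin{equation}
\label{eq:energy}
\iint_\Pi\rho(h(x)-h(y))\,dx\,dy\le\lambda+\frac\lambda\delta\bigl(28D^2\delta+2D^2\delta\bigr)\le31D^2\lambda .
\end{equation}

\emph{From pairs to a single constant.}
Shorten the diagonal joining the lowest and highest corners of $\Pi$ to a compact segment in the interior of $\Pi$, whose $y$-projection misses at most $\gamma/2$ of $S_Y$. Choose $\ell>0$ so small that every closed square of the grid $\ell\mathbb Z^2$ meeting this segment lies in $\Pi$. These squares are connected through shared sides.

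Form a graph with an edge $\{B,B'\}$ for each such square $B\times B'$. Its vertices are the grid intervals that occur as factors. Let $N$ be their number and $S$ their union. The graph is connected, because two squares sharing a side have a common factor. The quantities $\ell$, $N$ and $S$ depend only on $\Pi$ and $\gamma$.

Let $\Gamma(B,B')$ be the average of $\rho(h(x)-h(y))$ over $B\times B'$. It is symmetric and satisfies the triangle inequality. By \eqref{eq:energy}, it is at most $31D^2\lambda/\ell^2$ on each edge. Any two vertices, equal or not, are joined by a nonempty walk with at most $2N$ edges. Thus $\Gamma(B,B_0)\le62ND^2\lambda/\ell^2$ for all vertices $B$ and $B_0$. Fix $B_0$ and sum over $B$. It follows that some $x_0\in B_0$ satisfies
\[
\int_S\rho(h(y)-h(x_0))\,dy\le62N^2D^2\lambda/\ell .
\]
Put $b=h(x_0)$. Let $E$ consist of the points $y\in S_Y$ for which $y\notin S$, or $|h(y)-b|>\delta/\lambda$, or $\omega(y)>\delta/\lambda$. By the last display and \eqref{eq:omega}, its measure is at most
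\[
\gamma/2+62N^2D^2\lambda/\ell+14D\lambda .
\]
Choose $\lambda$ so that this is at most $\gamma$. For $y\in S_Y\setminus E$ and $|y'-y|\le\xi$, inequality \eqref{eq:bracket} gives $|\psi(y')-y-b|\le2\delta/\lambda\le r_0$. Both $b$ and $E$ can be chosen as functions of the sequence $(k_j)$, which takes finitely many values.
\end{proof}

The points $p_0$ and $p_0+\tau$ are interior to $S_X$. So is $aD=a+a\tau$, for every $a\in[p_-,p_+]$. Let $J_0$ be the convex hull of all these points, which is a compact interval. Fix $r_*\in(0,\min\{1,\tau\}]$ such that the closed $11r_*$-neighborhood of $J_0$ lies in the interior of $S_X$. Let $J$ be the closed $10r_*$-neighborhood of $J_0$.

\begin{lemma}
\label{lem:point}
(Accuracy at a Given Point)
There are constants $K\ge4$, $c$, $C$ and a random variable $b$ with the following property. For every $x\in J$ and every $r$ with $K(\xi+1/m)\le r\le r_*$, with probability at least $1-Ce^{-cmr}$,
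\[
|\chi(x)-x-b|\le3r\qquad\text{and}\qquad\cL\cap[x,x+r]\neq\emptyset .
\]
\end{lemma}

\begin{proof}
Over the $r_*$-neighborhood of $J$, the vertical sections of $\Pi$ have lengths bounded away from zero. By \eqref{eq:density}, the conditional density of $X_i$ there is at least a constant $\mu_1>0$. Put $\theta=\mu_1r_*/(2D)$, and take $K$, $b$ and $E$ from Lemma~\ref{lem:bulk} with $\gamma=\mu\theta/48$. The event in that lemma fails with probability at most $e^{-cm}\le e^{-cmr}$, in which case we set $b=0$. Condition on a first batch for which it holds.

Call a second-batch query \emph{bad} if $Y_i\in E$, and \emph{good} otherwise. Since $Z_i=\psi(U_i)-Y_i+X_i$, every good query satisfies
\begin{equation}
\label{eq:good}
|Z_i-L_i-b|\le r+\xi\le2r .
\end{equation}

Consider a radius $R=2^kr\le D$, where $k\ge0$ is an integer, and let $R'=\min\{R,r_*\}$. Then $R'\ge r_*R/D$ and $\xi\le R'/4$. If $X_i\in[x+R'/4,x+3R'/4]$, then $L_i\in[x,x+R]$. Given the past, the latter event therefore has probability at least $\mu_1R'/2\ge\theta R$. The same holds for $L_i\in[x-R,x]$. On the other hand, a bad query with $|L_i-x|\le2R$ has $(X_i,Y_i)\in[x-3R,x+3R]\times E$. This has conditional probability at most $6R\gamma/\mu=\theta R/8$.

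A sum of $m$ indicators whose successive conditional probabilities are at least (at most) $p$ is stochastically at least (at most) $\mathrm{Bin}(m,p)$. By the Chernoff bounds, the following two statements hold except with probability $3e^{-m\theta R/24}$:
\begin{itemize}
\item each of $[x-R,x]$ and $[x,x+R]$ contains $L_i$ for more than $m\theta R/2$ queries;
\item $[x-2R,x+2R]$ contains $L_i$ for fewer than $m\theta R/4$ bad queries.
\end{itemize}
Since $mr\ge1$, the failure probabilities sum over $k$ to at most $Ce^{-cmr}$. Suppose that no failure occurs. In particular, $\cL$ meets both $[x-r,x]$ and $[x,x+r]$.

Let $[u,v]\subset[0,D]$ contain $x$, with $\max\{x-u,v-x\}\ge r$. Choose the radius with $R\le\max\{x-u,v-x\}<2R$. The two statements show that a strict majority of the queries with $L_i\in[u,v]$ are good.

Let $u_*$ be the smallest point of $\cL\cap[x-r,x]$. For each $v\in\cL$ with $v\ge x$, the windows $[u_*,v]$ and $[x-r,v]$ contain the same queries. By \eqref{eq:good}, a strict majority of them have $Z_i\ge x+b-3r$, so their median obeys this bound too. Hence $\chi(x)\ge x+b-3r$. Similarly, let $v_*$ be the largest point of $\cL\cap[x,x+r]$. For each $u\in\cL$ with $u\le x$, the median over $[u,v_*]$ is at most $x+b+3r$. Hence $\chi(x)\le x+b+3r$.
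\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $K(\xi+1/m)\le r\le r_*$. Except with probability $2e^{-m\kappa r/\tau}$, the third batch has $\min_iT_i\le r$ and $\max_iT_i\ge\tau-r$. Its smallest and largest lower endpoints are then within $2r$ of $p_0$ and $p_0+\tau$, respectively. Apply Lemma~\ref{lem:point} at the six points
\[
p_0\pm2r,\qquad p_0+\tau\pm2r,\qquad aD\pm9r .
\]
All these events hold together with probability at least $1-Ce^{-cmr}$, and we work on their intersection.

Monotonicity of $\chi$ gives $|\chi_0-p_0-b|\le5r$ and $|\chi_1-p_0-\tau-b|\le5r$. Therefore $|1/\tilde\beta_n-1/\beta|\le10r$. Since $\beta,\tilde\beta_n\in(0,1]$, also $|\tilde\beta_n-\beta|\le10r$.

The inequality defining $\tilde L_n(\alpha)$ can be written as $\chi(x)\ge y_\alpha$, where
\[
y_\alpha=(1-a)\chi_0+a\chi_1+a-p_0\qquad\text{satisfies}\qquad|y_\alpha-aD-b|\le5r .
\]
We have
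\[
\chi(aD-9r)\le aD+b-6r<y_\alpha<aD+b+6r\le\chi(aD+9r),
\]
and $\cL$ meets $[aD+9r,aD+10r]$. Thus $|\tilde L_n(\alpha)-aD|\le10r$. In the original coordinates, this says $|F(\tilde L_n(\alpha))-a|\le10\beta r$.

The reflected answers obey Theory~\ref{theory} with belief $1-F(-x)$ and locations $1-\beta-I_i$, so the same argument applies to $\tilde U_n(\alpha)$. Altogether,
\[
\Pr\{\Err_n(\alpha)+|\tilde\beta_n-\beta|>20r\}\le Ce^{-cmr}.
\]
Take $r=K'(\xi+t/m)$, with $K'\ge K$ so large that $Ce^{-cK't}\le e^{-t}$ for all $t\ge1$. If $r\le r_*$, this proves \eqref{eq:point}, because $m\ge n/5$. If $r>r_*$, then $\varepsilon+t/n$ is bounded below by a constant, and \eqref{eq:point} is trivial for large $C$.

For \eqref{eq:sup}, apply \eqref{eq:point} at $n+1$ equally spaced levels from $\alpha_-$ to $\alpha_+$, with $t+\log(n+1)$ in place of $t$. Both estimated endpoints are monotone in $\alpha$. The error at any level therefore exceeds the larger of the errors at its two neighboring grid levels by at most $1/n$.
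\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
(a) Let $\delta=wt/n$. In the first instance, $F_0=\Unif([0,1])$ and the answers are exact. In the second, $F_1=\Unif([\delta+\varepsilon,1+\delta+\varepsilon])$ and every answer is the exact quantile minus $\varepsilon$. This is allowed because $F_1$ is $1$-Lipschitz.

In both instances, the reported $p$ quantile in query $i$ is $Q_i+\beta p$ for every $p$. The $Q_i$ are independent, and they are uniform on $[0,w]$ in the first instance and on $[\delta,\delta+w]$ in the second. We can couple the two instances, with the same internal randomness for the procedure, so that all $Q_i$ agree with probability $(1-t/n)^n\ge e^{-2t}$. On this event the procedure returns the same value $x$ in both.

If $F_0(x)$ and $F_1(x)$ were both strictly within $(\delta+\varepsilon)/2$ of $a$, then both would lie in $(0,1)$. They would then differ by exactly $\delta+\varepsilon$, which is a contradiction. So the two error probabilities sum to at least $e^{-2t}$.

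(b) Let $\delta=w\log n/(16n)$. For large $n$, the interval $[\alpha_-/2,\alpha_+/2]$ contains $M\ge\sqrt n$ disjoint open cells of length $\delta$. Call their midpoints $z_j$. For $\eta\in\{-1,1\}^M$, let $F_\eta$ be the continuous distribution function on $[0,1]$ that is the identity outside the cells, is linear on each half of each cell, and satisfies $F_\eta(z_j)=z_j+\eta_j\delta/4$. It is strictly increasing and maps each cell onto itself. Draw $\eta$ uniformly.

Say that a cell is \emph{hit} once a reported endpoint falls in it. Given $\eta$, the past and the requested level, a query hits any given cell with probability at most $2\delta/w$. Let $N_i$ be the number of cells not hit after $i$ queries, and put $\Psi_i=\sum_{k=1}^{N_i}1/k$. A query hits $k\le2$ new cells, and if $N_{i-1}\ge1$ this lowers $\Psi$ by at most $2k/N_{i-1}$. Therefore
\[
\E[\Psi_0-\Psi_n]\le4n\delta/w=\tfrac14\log n .
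\]
Since $\Psi_0\ge\log M\ge\frac12\log n$, Markov's inequality gives $\Pr\{N_n=0\}\le\frac12$.

Fix the locations and the internal randomness of the procedure. The answers can then be generated while reading $\eta_j$ only when cell $j$ is hit. So, on $\{N_n>0\}$, the sign of the first unhit cell $j$ is still uniform given all the answers. If $\bar L(2z_j)\ge z_j$, the error at level $2z_j$ is at least $\delta/4$ when $\eta_j=1$. Otherwise, it is at least $\delta/4$ when $\eta_j=-1$. The supremum of the errors is thus at least $\delta/4$ with probability at least $\frac14$, on average over $\eta$. The same then holds for some fixed $\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

Here the $V_i$ are independent and uniform on $[0,1]$, and
\begin{equation}
\label{eq:fixed}
F(L_i)=a\beta+wV_i,\qquad F(U_i)=a\beta+w(V_i+d).
\end{equation}
In particular, interval $j$ lies strictly to the right of interval $i$ exactly when $V_j>V_i+d$. Given $V$ modulo $d$, the variable $V$ is uniform on $\mathcal O(V)$. Hence $\pi_u(V)=\Pr\{V\le u\mid V\bmod d\}$, and for $u,q\in[0,1]$,
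\begin{equation}
\label{eq:pi}
\E\,\pi_u(V)=u,\qquad\Var\bigl(\pi_u(V)-\pi_q(V)\bigr)\le|u-q| .
\end{equation}

\begin{proof}[Proof of (a)]
Let $\Delta=2\log n/n$ and $\lambda_n=\Delta/d$. With probability at least $1-(n+1)(1-\Delta)^n\to1$, every open subinterval of $[0,1]$ of length $\Delta$ contains some $V_j$. We work on this event. Call $i$ \emph{regular} if $V_i+d\mathbb Z$ is at distance more than $\lambda_n$ from $\{0,1\}$. The fraction $f_n$ of other indices has mean $O(\log n/n)$, so $f_n=o_p(n^{-1/2})$.

Let $i$ be regular and $k\ge1$. If $V_i+kd\le1$, then $k\Delta\le\lambda_n$ and $V_i+kd+k\Delta<1$. By induction on $k$, the chain of $i$ has a $k$th member to the right, with location in $(V_i+kd,\,V_i+kd+k\Delta)$. If $V_i+kd>1$, there is no such member. The same reasoning applies on the left. So the members of the chain correspond bijectively to the points of $\mathcal O(V_i)$, with displacements at most $\lambda_n$.

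Let $W_n(u)$ be the total weight of the queries with $V_j\le u$, and let $\bar\pi_n(u)=\frac1n\sum_i\pi_u(V_i)$. We have shown that
\[
\bar\pi_n(u-\lambda_n)-f_n\le W_n(u)\le\bar\pi_n(u+\lambda_n)+f_n .
\]
Fix $q\in\{a,1-a\}$ and $z\in\mathbb R$. By \eqref{eq:pi} and Chebyshev's inequality,
\[
W_n(q+z/\sqrt n)=\bar\pi_n(q)+z/\sqrt n+o_p(n^{-1/2}).
\]
Let $\check V_q=\min\{u:W_n(u)\ge q\}$. The event $\sqrt n(\check V_q-q)\le z$ is the event $W_n(q+z/\sqrt n)\ge q$, that is,
\[
-\sqrt n\,(\bar\pi_n(q)-q)+o_p(1)\le z .
\]
The bivariate central limit theorem now gives $\sqrt n\,(\check V_a-a,\ \check V_{1-a}-(1-a))\overset d\to N(0,\Sigma)$. By \eqref{eq:fixed},
\[
F(\check L_n)-a=w(\check V_a-a),\qquad F(\check U_n)-(1-a)=w\bigl(\check V_{1-a}-(1-a)\bigr),
\]
which proves the limit.

Next, $a(1-a)-\sigma^2=\E[\pi_a(V)(1-\pi_a(V))]\ge0$. If $d\ge1$, then $\mathcal O(V)=\{V\}$ almost surely, and this difference vanishes. If $d<1$, then $0<\pi_a(v)<1$ on the nonempty interval $\max\{0,a-d\}<v<\min\{a,1-d\}$, and the difference is positive. The condition $d<1$ is equivalent to $\beta<1/(2-\alpha)$.

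Finally, suppose that $1/d$ is not an integer. If $d>1$, then $\sigma^2=a(1-a)>0$. If $d<1$, then $\#\mathcal O(V)$ takes each of the values $k=\lfloor1/d\rfloor$ and $k+1$ with positive probability. If $\sigma^2$ were zero, both $ak$ and $a(k+1)$ would be integers, which is impossible for $0<a<1$.
\end{proof}

\begin{proof}[Proof of (b) and (c)]
Part (b) is trivial if $\sigma^2=0$, so assume $\sigma^2>0$. The function $\zeta=\pi_a-a$ on $[0,1]$ depends only on the residue modulo $d$. Extend it to a $d$-periodic function on $\mathbb R$, with value zero on residue classes that miss $[0,1]$. Then $|\zeta|\le1$. Since $\pi_a(V)$ is a conditional probability,
\[
\int_0^1\zeta=0,\qquad\int_0^a\zeta=\int_0^1\zeta^2=\sigma^2 .
\]
For $|s|<\frac12$, put $H_s(v)=v+s\int_0^v\zeta$ and $d_s=H_s(d)$. The map $H_s$ is strictly increasing, fixes $0$ and $1$, and satisfies $H_s(v+d)=H_s(v)+d_s$. Define $\beta_s\in(0,1)$ by $d_s=(1-\alpha)\beta_s/(1-\beta_s)$, and set
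\[
\Phi_s(a\beta+wv)=a\beta_s+(1-\beta_s)H_s(v)\qquad(0\le v\le1+d).
\]
This maps $[a\beta,1-a\beta]$ onto $[a\beta_s,1-a\beta_s]$. Extend it linearly on the two remaining pieces to an increasing homeomorphism of $[0,1]$. Its difference quotients are $1+O(s)$, uniformly. Let $F_s=\Phi_s\circ F$, a continuous distribution with the same support as $F$.

Consider the model $(F_s,\beta_s)$ with uniform normalized locations $V_i'$. Its answers satisfy \eqref{eq:fixed} with $V_i=H_s^{-1}(V_i')$, and this variable has density $1+s\zeta$. So the answers have the same law as those of the model $(F,\beta)$ with location density $1+s\zeta$. The target, however, has moved:
\[
g(s):=F\bigl(F_s^{-1}(a)\bigr)=\Phi_s^{-1}(a)=a\beta+wH_s^{-1}(a)=a-w\sigma^2s+O(s^2).
\]
Given $\kappa<1$, choose a small $s\neq0$ with $|s|\le1-\kappa$. Then $1+s\zeta$ takes values in $[\kappa,1/\kappa]$, and $g(s)\neq a$. This proves (c).

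For (b), we use the local asymptotic minimax theorem \citep[Theorem~8.11]{vdv}. Suppose that a one-parameter family is differentiable in quadratic mean at $0$ with Fisher information $\mathcal I>0$, and that $g$ is differentiable at $0$. Then all estimators $\bar g_n$ based on $n$ independent observations satisfy
\[
\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{|s|\le K/\sqrt n}n\,\E_s\bigl[(\bar g_n-g(s))^2\bigr]\ge g'(0)^2/\mathcal I .
\]
Along our family, observing an answer is equivalent to observing $V_i$. The densities $1+s\zeta$ have bounded score $\zeta$ and are differentiable in quadratic mean, with $\mathcal I=\sigma^2$. The right side is therefore $w^2\sigma^2$. Take $\bar g_n=F(\bar L_n)$. Since
\[
|F_s(\bar L_n)-a|=|\Phi_s(\bar g_n)-\Phi_s(g(s))|\ge(1-O(|s|))\,|\bar g_n-g(s)|,
\]
part (b) follows.
\end{proof}

\end{document}
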